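\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\code}{\mathcal C}
\newcommand{\lh}{\widehat\ell}

\title{Counterfactual Regret for Reflective Agents\\ with Self-Stopping Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reflective agent commits to a policy card for a short run of tasks, and the outcomes of that run may decide when it ends. Existing selection guarantees for such agents assume that run boundaries do not depend on the card drawn. We determine the price of dropping this assumption. For every bounded deterministic rule that stops a run according to its successes and failures, the minimax regret with $K$ cards and $T$ tasks has one of two orders. It is $\Theta(\sqrt{KT})$ if the stopping words form a \emph{bifix code}, meaning that none is a prefix or a suffix of another. Otherwise it is $\Theta(K^{1/3}(T/\log(T/K))^{2/3})$, although changing cards is free. A single forced retry after a failure already gives the slower rate. We also treat run lengths that ignore outcomes but follow unknown card-specific laws on $\{1,\ldots,b\}$. An exact handover identity for renewal processes gives regret $O(\sqrt{bKT})$, which is optimal up to a factor $\log(2b)$.
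\end{abstract}

\section{Introduction}
Reflective agents store reusable policies and choose among them using task feedback~\citep{shinn}. \citet{li} call these policies \emph{cards}. Their reference algorithm draws a card and holds it for a \emph{run} of tasks, and their objective compares complete procedures on their own histories. The selection guarantee needs runs to be synchronized across cards. Their Section~2.4 and Appendices~G and~H explicitly exclude runs whose length depends on the current draw or its outcomes.

However, ordinary control loops have exactly this dependence. They retry after a failure, keep a card after a success, or let each card follow its own schedule. We ask which of these conventions make selection harder. The answer is combinatorial. Read forwards, every stopping rule is a prefix code. The usual bandit rate survives precisely when the same words, read backwards, also form a stopping rule. The criterion is not monotone in run length, and forcing some runs to last longer can lower the regret exponent from $2/3$ to $1/2$.

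\paragraph{Contributions.}
We isolate the selection problem, with a fixed library and an oblivious loss table.
\begin{enumerate}[leftmargin=*,nosep]
\item \emph{A classification of stopping rules.} Theorem~\ref{thm:main} gives the minimax regret of every bounded deterministic rule on binary outcomes, up to constants depending on the run cap.
\item \emph{Square-root regret for balanced runs.} Theorem~\ref{thm:balanced} replaces synchronization by a conservation condition. The run mechanism may be unknown, time-varying and non-mixing.
\item \emph{Exact handovers for unknown length laws.} Theorem~\ref{thm:iid} shows that card-specific random lengths cost no more than a common fixed length $b$, up to a factor $O(\log(2b))$.
\end{enumerate}

\paragraph{Related work.}
Mini-batching~\citep{arora} gives regret of order $T^{2/3}$ for any bounded run mechanism. We know of no earlier result that decides when this exponent is necessary. The square-root bounds of \citet{neu} for adversarial decision processes need known, uniformly mixing transitions. Our transitions are unknown, can depend on the losses, and need not mix. Restricted decision times have also been studied for stochastic arms~\citep{komiyama} and Markovian arms~\citep{hira}.

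With an explicit switching cost, \citet{ddkp} established the exponent $2/3$ and \citet{gan} found the exact order. Our lower bound uses the multi-scale walk of the former paper. The idea of making the losses themselves charge for switches comes from \citet{composite}, who used nonlinear composite losses. Our losses are additive, and the charge comes from the parsing of outcomes.

Our upper bounds use Tsallis-entropy updates~\citep{audibert} and randomized block boundaries~\citep{blinded,anonymous}. Changing a decision rarely while preserving its expectation goes back to \citet{kalai} and \citet{geulen}. The facts about bifix codes in Proposition~\ref{prop:parse}, and the nonuniform bifix code in Table~\ref{tab:rules}, are classical~\citep{codes}.

\section{Model and reference algorithm}
Tasks are indexed by $t=0,\ldots,T-1$ and cards by $i=1,\ldots,K$, with $K\ge2$. Logarithms are natural unless marked. Products, powers and inequalities of vectors are coordinatewise. Constants $c_b,C_b>0$ depend only on the run cap $b$ and may change between lines.

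\subsection{Runs, stopping rules, and counterfactual regret}
\begin{definition}[Run protocol]
A table $\ell_t(i)\in[0,1]$ is fixed before play. Time $0$ is a \emph{decision time}. At a decision time $t$, the learner either starts a card $i$ or skips the task. A started card executes tasks $t,\ldots,d-1$, and $d$ is the next decision time. The endpoint $d\in\{t+1,\ldots,t+b\}$ is drawn afresh from a kernel $Q_i(t,\cdot)$, which may depend on the table. A skip has loss one, reveals nothing, and makes $t+1$ a decision time. The learner knows $T,K,b$, observes the loss of each task it executes, and learns $d$ on reaching it.
\end{definition}

A skip plays the role of the always-failing fallback program of \citet{li}. Let $I_t$ be the card executing task $t$, with $I_t=0$ and $\ell_t(0)=1$ for a skip. Comparator $v$ restarts card $v$ at each of its own decision times. The counterfactual regret of learner $A$ is therefore
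\[
 R_T(A)=\E\sum_{t<T}\ell_t(I_t)-\min_{1\le v\le K}\sum_{t<T}\ell_t(v).
\]
There is no switching charge. For analysis, kernels are defined for all $t\ge0$ and card losses are zero for $t\ge T$. Continuing play past $T$ can then only increase regret.

\begin{definition}[Stopping rule]
Write $0$ for success and $1$ for failure. A \emph{stopping rule} is a finite set $\code$ of nonempty binary words such that every infinite binary sequence has exactly one prefix in $\code$. Its cap $b$ is the greatest word length. On a binary table, a run ends when its own losses spell a word of $\code$. The rule is \emph{bifix} if no word of $\code$ is a proper suffix of another. Its minimax regret $\mathcal R^*_T(\code)$ is the infimum, over learners that know $\code$, of the largest regret over binary tables.
\end{definition}

\begin{definition}[Balanced runs]
The kernels are \emph{balanced} if there is a number $m$ such that
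\begin{equation}
 m_i(s):=\sum_{t<s}\sum_{d\ge s}Q_i(t,d)=m\qquad\text{for every card $i$ and every $s\ge b$.}
 \label{eq:flux}
\end{equation}
\end{definition}
Imagine starting one run at every time. Balance says that the expected number in progress is constant. The term $t=s-1$ shows that $m\ge1$. Since
\begin{equation}
 m_i(s+1)-m_i(s)=1-\sum_{t<s}Q_i(t,s),
 \label{eq:column}
\end{equation}
one run ends in expectation at each time $s\ge b$.

\begin{proposition}[Parsing alternative]
\label{prop:parse}
A bifix rule has balanced kernels on every binary table. Every other rule has a \emph{blocked word}, that is, a word $u\in\{0,1\}^b$ with no suffix in $\code$.
\end{proposition}
Immediately after a card produces a blocked word, no learner can leave it, whenever that learner entered.

\subsection{The reference update}
Start from the uniform distribution $p_0$. Given $\eta>0$ and a vector $g_n\ge0$, set
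\begin{equation}
 p_{n+1}(i)^{-1/2}=p_n(i)^{-1/2}+\eta g_n(i)-z_n,
 \label{eq:update}
\end{equation}
where $z_n$ normalizes $p_{n+1}$. This is mirror descent with Tsallis entropy.

\begin{lemma}[Standard update bounds]
\label{lem:update}
We have $0\le z_n\le\eta\max_i g_n(i)$. For every card $v$ and every number of steps,
\[
 p_n-p_{n+1}\le2\eta\,p_n^{3/2}g_n,\qquad
 \sum_n\bigl(\langle p_{n+1},g_n\rangle-g_n(v)\bigr)\le\frac{2\sqrt K}\eta .
\]
\end{lemma}
Appendix~\ref{app:basic} proves Proposition~\ref{prop:parse} and Lemma~\ref{lem:update}.

\section{Counterfactual regret guarantees}
We begin with a bound for all mechanisms, then give two conditions under which square-root regret is possible.

\subsection{Transfer from switching costs}
Let $\SW(N,K)$ be the minimax regret of the $N$-round, $K$-armed bandit with oblivious losses in $[0,1]$ and unit switching cost.

\begin{theorem}[Arbitrary runs]
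\label{thm:transfer}
Some learner has $R_T\le e\,b\,\SW(\lceil T/b\rceil,K)$ for all tables and all kernels with cap $b$.
\end{theorem}
The proof is in Appendix~\ref{app:transfer}. \citet{gan} proves that
\begin{equation}
 \SW(N,K)=\Theta\Bigl(\min\bigl\{N,\;K^{1/3}N^{2/3}/\log^{2/3}(2+N/K)\bigr\}\Bigr).
 \label{eq:gan}
\end{equation}
We use this preprint only for the logarithm in the upper bound of Theorem~\ref{thm:main}. The classical mini-batching bound $O(K^{1/3}N^{2/3})$ already gives the exponent.

\subsection{Balanced runs}
For $d\ge s\ge b$, put $\pi_i^s(d)=m^{-1}\sum_{t<s}Q_i(t,d)$. Let $x$ be a distribution on cards. An execution is in \emph{$x$-equilibrium at $s$} if the card of task $s-1$ and the endpoint of its run have joint law $x(i)\pi_i^s(d)$.

\begin{lemma}[Entry and invariance]
\label{lem:equilibrium}
Suppose the kernels are balanced and $s\ge b$.
\begin{enumerate}[label=(\alph*),nosep]
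\item Start a card drawn from $x$ at a uniform time in $\{s-b,\ldots,s-1\}$. Its run covers task $s-1$ with probability $m/b\ge1/b$. Conditional on this event, the execution is in $x$-equilibrium at $s$.
\item Suppose the execution is in $x$-equilibrium at $s$. Fix in advance one of two responses to a decision at $s$: restart the current card, or start a fresh draw from $x$. Either response gives $x$-equilibrium at $s+1$. In particular, $I_s$ has law $x$.
\end{enumerate}
\end{lemma}

A fixed mixture can thus be executed exactly without knowing the kernels. Adapting the mixture to feedback can destroy equilibrium, and so can choosing \emph{when} to adapt it. Algorithm~\ref{alg:main} therefore changes its deployed mixture $x_n$ only at independent random resets. At a reset it extrapolates the latest reference step, which keeps $\E x_n=\E p_n$. A backlog releases large loss estimates gradually, so the extrapolation remains a distribution.

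\begin{algorithm}[ht]
\caption{Selection with Independent Resets}
\label{alg:main}
\begin{algorithmic}[1]
\Require $N=\lceil T/b\rceil$, windows $\mathcal T_n=\{nb,\ldots,(n+1)b-1\}$, $\eta=1/(32\sqrt{bN})$, $\lambda=16\eta$
\State Set $x_0=p_0$ uniform and $B_0=0$. Window $0$ is \emph{draining}.
\For{$n=0,\ldots,N-1$}
\If{window $n$ is draining}
\State Finish any run in progress and skip the rest. The next window is a \emph{trial}.
\ElsIf{window $n$ is a trial}
\State Skip until a uniform time in $\mathcal T_n$ and start one run of a card drawn from $x_n$.
\State If it covers the last task of $\mathcal T_n$, the next window is \emph{live}.
\State Otherwise skip the rest, and the next window is a trial.
\Else
\State With probability $1/2$, schedule an \emph{offer} at a uniform time in $\mathcal T_n$.
\State If an offer falls on a decision time, start a card $J_n\sim x_n$ there.
\State At all other decision times restart the current card. The next window is live.
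\EndIf
\State Form $\lh_n$ by~\eqref{eq:estimate}. Set $g_n=\min\{B_n+\lh_n,4\}$ and $B_{n+1}=B_n+\lh_n-g_n$.
\State Compute $p_{n+1}$ by~\eqref{eq:update} and set $x_{n+1}=x_n$.
\If{an independent coin with probability $\lambda$ calls for a \emph{reset}}
\State Set $x_{n+1}=p_n+(p_{n+1}-p_n)/\lambda$ and make the next window draining instead.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\bar\ell_n(i)$ be the average of $\ell_t(i)$ over $\mathcal T_n$. Let $E_n$ be the event that window $n-1$ is live and has an offer at its first decision time, no reset follows it, and window $n$ has no offer. On $E_n$, card $J_{n-1}$ executes all of $\mathcal T_n$. We use $\lh_0=0$ and
\begin{equation}
 \lh_n(i)=\one\{E_n,\ J_{n-1}=i\}\,\frac{4b\,\bar\ell_n(i)}{x_{n-1}(i)}.
 \label{eq:estimate}
\end{equation}

\begin{theorem}[Selection without synchronization]
\label{thm:balanced}
For every table and all balanced kernels, Algorithm~\ref{alg:main} satisfies $R_T\le110\,b\sqrt{KT}$.
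\end{theorem}
Appendix~\ref{app:balanced} proves the lemma and the theorem.

\subsection{Unknown card-specific lengths}
Now suppose that the runs of card $i$ have independent lengths distributed as $D_i\in\{1,\ldots,b\}$. These laws are unknown and do not depend on time or outcomes. Their means may differ, in which case~\eqref{eq:flux} fails. Let
\[
 \pi_i(k)=\Pb(D_i>k)/\E D_i,\qquad 0\le k<b,
\]
be the stationary residual law. The \emph{wait} at time $s$ is the distance to the first decision time at or after $s$.

The learner stores one integer $U(j)$, a \emph{bookmark}, for each idle card $j$. For the current card $i$, let $U(i)$ denote the wait at the present time. A \emph{handover} from $i$ to $j\ne i$ at time $s$ proceeds as follows. Keep restarting $i$ until the first decision time $\tau\ge s+U(j)$. Store $\tau-s-U(j)$ as the bookmark of $i$, and run $j$ from time $\tau$ onwards.

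\begin{lemma}[Exact handover]
\label{lem:handover}
Suppose $U$ has law $\Pi=\pi_1\otimes\cdots\otimes\pi_K$ at time $s$. Holding the current card preserves this law. After a handover from $i$ to $j$, the vector $U$ again has law $\Pi$ at time $s+2b$. Moreover, $\tau-s$ has law $\pi_i*\pi_j$ and is less than $2b$.
\end{lemma}
Convolution is commutative, so the delay from $i$ to $j$ has the same law as the delay from $j$ to $i$. The losses caused by these delays cancel when the two directions are equally likely.

\begin{theorem}[Card-specific length laws]
\label{thm:iid}
Let $T\ge bK$. One learner has $R_T\le60\sqrt{bKT}$ for every table and all length laws on $\{1,\ldots,b\}$. Conversely, when all lengths equal $b$, every learner has $R_T\ge c\sqrt{bKT}/\log(2b)$ on some binary table, where $c>0$ is absolute.
\end{theorem}
Appendix~\ref{app:handover} proves the lemma and the upper bound. The lower bound is derived in Section~\ref{sec:outline}.

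\section{Matching bounds under outcome-dependent stopping}
\subsection{The classification}
\begin{theorem}[Stopping-rule dichotomy]
\label{thm:main}
Let $\code$ be a stopping rule with cap $b$. For $K\ge2$ and $T\ge C_bK$,
\[
 \mathcal R_T^*(\code)=
 \begin{cases}
 \Theta\bigl(\sqrt{KT}\bigr),&\text{if $\code$ is bifix},\\[4pt]
 \Theta\Bigl(K^{1/3}\bigl(T/\log(T/K)\bigr)^{2/3}\Bigr),&\text{otherwise}.
 \end{cases}
\]
The implied constants depend only on $b$.
\end{theorem}
Every non-bifix rule is thus as hard as paying for each switch. Table~\ref{tab:rules} gives examples. Its last rule only lengthens runs of the preceding rule, yet has the smaller exponent.

\begin{table}[ht]
\centering\small
\caption{Stopping rules and the exponent of $T$ in their minimax regret.}
\label{tab:rules}
\begin{tabular}{@{}llcc@{}}
\toprule
Rule & Stopping words & Blocked word & Exponent\\\midrule
Fixed length & $\{0,1\}^b$ & none & $1/2$\\
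Retry once after failure & $0,10,11$ & $01$ & $2/3$\\
Repeat once after success & $1,00,01$ & $10$ & $2/3$\\
Three tasks, or stop on $01$ & $01,000,001,100,101,110,111$ & $010$ & $2/3$\\
Also extend $001$ and $101$ & $01,000,0010,0011,100,1010,1011,110,111$ & none & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof outline and the hard table}
\label{sec:outline}
We build a random table in which a card is slightly worse than usual just after a blocked word. A learner holding that card cannot leave. A learner arriving from another card risks entering at that moment. The resulting expected charge per switch is combined with noise that hides the best card from learners who switch rarely.

\paragraph{Common noise.}
Fix an integer $h\ge0$ and independent centered Gaussians $\xi_t$ of variance $\sigma^2=1/(1152(h+1))$. Call $t$ a \emph{root} if $2^h$ divides $t$, and put $W_t=\xi_t$ there. Otherwise put $W_t=W_{\rho(t)}+\xi_t$, where $\rho(t)$ is $t$ with its lowest nonzero binary digit cleared. For $0<\epsilon\le1/12$ and a hypothesis $j\in\{0,\ldots,K\}$, define for each card $i$
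\[
 \mu_t(i)=\operatorname{clip}_{[1/3,\,2/3]}\bigl(\tfrac12+W_t-\epsilon\one\{i=j\}\bigr).
\]

\paragraph{Outcomes.}
We use either $\kappa=0$ and any $u\in\{0,1\}^b$, or $\kappa=1/12$ and a blocked word $u$. Put $\psi(w)=\kappa\one\{w=u\}$. For $w\in\{0,1\}^b$, let $w\cdot a$ append the bit $a$ and drop the oldest bit. Card $i$ has \emph{context} $w_0(i)=u$ and $w_{t+1}(i)=w_t(i)\cdot\ell_t(i)$. Given $W$, the cards are independent, and the next outcome of card $i$ is a failure with probability $r(w_t(i),\mu_t(i))$, where
\begin{equation}
 r(w,\mu)=\frac{\mu+\psi(w)-\psi(w\cdot0)}{1+\psi(w\cdot1)-\psi(w\cdot0)}.
 \label{eq:chain}
\end{equation}
The numerator lies in $[1/4,3/4]$ and the denominator in $[11/12,13/12]$. Hence $r\in[1/6,5/6]$, and $r$ is $2$-Lipschitz in $\mu$. The whole table is sampled before play.

Fix a rule $\code$ and a learner whose largest regret over binary tables is $R$. Write $\Pb_j$ for the law of play under hypothesis $j$. The null law $\Pb_0$ does not depend on $\epsilon$. A \emph{visit} is a maximal interval of tasks executed by one card, and $M$ is the number of visits.

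\begin{lemma}[Blocked words charge for visits]
\label{lem:charge}
If $\kappa=1/12$ and $u$ is blocked, then $\E_0M\le C_b(R+1)$.
\end{lemma}

\begin{lemma}[Identification needs visits]
\label{lem:information}
For either choice of $\kappa$,
\[
 R+2\kappa\ge\frac{cT}{\sqrt H},\qquad
 H=1+\frac{(h+1)^2\,\E_0M+(h+1)\lceil T/2^h\rceil}{K}.
\]
The constant $c>0$ is absolute when $\kappa=0$ and depends only on $b$ otherwise.
\end{lemma}
Appendix~\ref{app:lower} proves both lemmas.

\paragraph{Proof of Theorem~\ref{thm:main}.}
For a bifix rule, Proposition~\ref{prop:parse} and Theorem~\ref{thm:balanced} give the upper bound. For the lower bound take $\kappa=h=0$. Then $M\le T$ gives $H\le3T/K$.

For any other rule, Theorem~\ref{thm:transfer} and~\eqref{eq:gan} give the upper bound. For the lower bound take a blocked word, $\kappa=1/12$ and $h=\lceil\log_2(T/K)\rceil$. Then $\lceil T/2^h\rceil\le K$, and Lemma~\ref{lem:charge} gives $H\le C_b(h+1)^2(R+K)/K$. Lemma~\ref{lem:information} yields $(R+K)^{3/2}\ge c_b\sqrt K\,T/(h+1)$, and so
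\[
 R+K\ge c_bK\Bigl(\frac{T/K}{\log(T/K)}\Bigr)^{2/3}.
\]
For $T/K$ above a constant depending on $b$, the right side is at least $2K$. Subtracting $K$ finishes the proof.\qed

\paragraph{The lower bound in Theorem~\ref{thm:iid}.}
Take $\code=\{0,1\}^b$, $\kappa=0$ and $h=\lceil\log_2b\rceil$. Both $M$ and $\lceil T/2^h\rceil$ are at most $\lceil T/b\rceil\le2T/b$. Hence $H\le5(h+1)^2T/(bK)$, and Lemma~\ref{lem:information} applies.\qed

\section{Conclusion}
Synchronized runs are not necessary for square-root selection regret. Card-specific length laws preserve it, and an outcome-dependent rule preserves it exactly when the rule is bifix. The lower bound applies to every controller that obeys the rule, so no correction of the loss estimator can avoid it.

Our square-root algorithms observe individual task losses and occasionally skip tasks at unit loss. We do not know whether run totals suffice or whether skips can be removed. Randomized outcome-dependent rules, and rules that differ between cards, remain unclassified. The proofs have not been formalized in Lean.

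\begin{thebibliography}{99}\small
\bibitem[Arora et al.(2012)]{arora} R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.
\bibitem[Audibert and Bubeck(2009)]{audibert} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Berstel et al.(2010)]{codes} J. Berstel, D. Perrin, and C. Reutenauer. \emph{Codes and Automata}. Cambridge University Press, 2010.
\bibitem[Cesa-Bianchi et al.(2022)]{anonymous} N. Cesa-Bianchi, T. Cesari, R. Colomboni, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. \emph{JMLR}, 23, 2022.
\bibitem[Dekel et al.(2014a)]{ddkp} O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014.
\bibitem[Dekel et al.(2014b)]{composite} O. Dekel, J. Ding, T. Koren, and Y. Peres. Online learning with composite loss functions. \emph{COLT}, 2014.
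\bibitem[Dekel et al.(2014c)]{blinded} O. Dekel, E. Hazan, and T. Koren. The blinded bandit: learning with adaptive feedback. \emph{NeurIPS}, 2014.
\bibitem[Gan(2026)]{gan} C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
\bibitem[Geulen et al.(2010)]{geulen} S. Geulen, B. V\"ocking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.
\bibitem[Hira et al.(2026)]{hira} T. Hira, V. Boone, U. Ayesta, and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.
\bibitem[Kalai and Vempala(2005)]{kalai} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 71, 2005.
\bibitem[Komiyama et al.(2013)]{komiyama} J. Komiyama, I. Sato, and H. Nakagawa. Multi-armed bandit problem with lock-up periods. \emph{ACML}, 2013.
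\bibitem[Li et al.(2026)]{li} Z. Li, S. Xu, M. Xu, P. Ying, and X. Xu. Counterfactual regret for reflective agents with Lean-verified guarantees. arXiv:2610.14790, 2026.
\bibitem[Neu et al.(2014)]{neu} G. Neu, A. Gy\"orgy, C. Szepesv\'ari, and A. Antos. Online Markov decision processes under bandit feedback. \emph{IEEE Transactions on Automatic Control}, 59, 2014.
\bibitem[Shinn et al.(2023)]{shinn} N. Shinn, F. Cassano, A. Gopinath, K. Narasimhan, and S. Yao. Reflexion: language agents with verbal reinforcement learning. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section{Parsing and reference-update proofs}
\label{app:basic}
\paragraph{Proof of Proposition~\ref{prop:parse}.}
Each word of length $b$ has exactly one prefix in $\code$, so $\sum_{v\in\code}2^{b-|v|}=2^b$. The same sum counts the pairs consisting of a word of length $b$ and a suffix of it in $\code$. Such words therefore have one suffix in $\code$ on average. If $\code$ is not bifix, some word has at least two, and another must have none.

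If $\code$ is bifix, every word has at most one, hence exactly one. Runs of card $i$ ending at $s\ge b$ correspond to the suffixes in $\code$ of $\ell_{s-b}(i)\cdots\ell_{s-1}(i)$. By~\eqref{eq:column}, $m_i(s)$ is constant for $s\ge b$. It is also a fixed function $f$ of those $b$ outcomes. For any $w,w'\in\{0,1\}^b$, a sequence beginning with $ww'$ gives $f(w)=f(w')$. The constant is therefore common to all cards and tables.\qed

\paragraph{Proof of Lemma~\ref{lem:update}.}
The total mass defined by~\eqref{eq:update} is at most one at $z_n=0$. It increases continuously to infinity while the right sides remain positive, so a unique normalizer $z_n\ge0$ exists. A value above $\eta\max_ig_n(i)$ would increase every coordinate, which is impossible. Next,
\[
 p_{n+1}\ge p_n\bigl(1+\eta g_n\sqrt{p_n}\bigr)^{-2}\ge p_n-2\eta\,p_n^{3/2}g_n.
\]
Let $D$ be the Bregman divergence of $-2\sum_i\sqrt{p(i)}$ and let $e_v$ be the point mass at $v$. The three-point identity and~\eqref{eq:update} give
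\[
 \eta\langle p_{n+1}-e_v,g_n\rangle=D(e_v,p_n)-D(e_v,p_{n+1})-D(p_{n+1},p_n).
\]
Sum over $n$, and use $D\ge0$ and $D(e_v,p_0)=2\sqrt K-2$.\qed

\section{Transfer from switching costs}
\label{app:transfer}
\paragraph{Proof of Theorem~\ref{thm:transfer}.}
We use the marking pattern of \citet{anonymous}. Draw independent Bernoulli$(1/b)$ coins indexed by $t>-b$. Mark task $t\in\{0,\ldots,T-1\}$ if its coin is one and the preceding $b-1$ coins are zero. Each task is marked with probability $q=b^{-1}(1-1/b)^{b-1}\in[1/(eb),1/b]$. Marks are at least $b$ apart, so there are at most $N=\lceil T/b\rceil$.

Simulate a minimax switching-cost algorithm on the marked rows of the table, padded with zero rows to length $N$. Given the coins, this table is oblivious. Let $J(s)$ be its pending arm after it has processed all marks before $s$. Use its first arm for $s\le0$, and keep its last arm after round $N$. At each decision time $s$, the learner starts $J(s)$.

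Put $J_t'=J(t-b+1)$. The run covering $t$ starts in $\{t-b+1,\ldots,t\}$. If $t$ is marked, $J$ is constant on this set. Thus $I_t=J(t)=J'_t$, and the simulation receives the correct feedback. The arm $J'_t$ uses only coins of index at most $t-b$, so it is independent of the mark at $t$. For every $v$,
\[
 q\,\E\sum_{t<T}\bigl(\ell_t(J'_t)-\ell_t(v)\bigr)=\E\sum_{t\text{ marked}}\bigl(\ell_t(J(t))-\ell_t(v)\bigr).
\]
Each simulated switch causes at most $b$ tasks with $I_t\ne J'_t$. Since $qb\le1$, its unit cost covers these tasks after multiplication by $q$. Hence $qR_T\le\SW(N,K)$.\qed

\section{Equilibrium and independent resets}
\label{app:balanced}
\subsection{Proof of Lemma~\ref{lem:equilibrium}}
In (a), card $i$ and endpoint $d\ge s$ have joint probability
\[
 \frac{x(i)}b\sum_{t=s-b}^{s-1}Q_i(t,d)=\frac mb\,x(i)\pi_i^s(d).
\]
In (b), equation~\eqref{eq:column} gives $\pi_i^s(s)=1/m$. A run of $i$ therefore ends at $s$ with probability $x(i)/m$. Under either response, a run of $i$ starts at $s$ with that same probability. For $d\ge s+1$, the new mass of $(i,d)$ is $x(i)[\pi_i^s(d)+Q_i(s,d)/m]=x(i)\pi_i^{s+1}(d)$.\qed

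\subsection{Proof of Theorem~\ref{thm:balanced}}
Assume $b\le\sqrt T$, since otherwise $R_T\le T$ suffices. Resets divide the windows into \emph{epochs}. Let $\Lambda_n$ indicate that window $n$ is live, with $\Lambda_{-1}=0$. Let $\mathcal F_n$ contain the history before window $n$, including the preceding reset coin and the endpoint of any run then in progress.

\paragraph{Step 1. The deployed mixture.}
Put $\gamma=(1-\lambda/2)^{-1}\le4/3$. Both $\eta g_n(i)$ and $z_n$ lie in $[0,4\eta]$, so $p_n(i)^{-1/2}\ge1$ changes by at most $4\eta$ in one step. As $8\eta=\lambda/2$,
\begin{equation}
 \gamma^{-1}p_n\le p_{n+1}\le\gamma p_n.
 \label{eq:stable}
\end{equation}
At a reset, $x_{n+1}$ sums to one and $x_{n+1}\ge p_n/2$. It is therefore a distribution. Let $k_n\ge1$ be the position of window $n$ in its epoch. It is stochastically dominated by a geometric variable with parameter $\lambda$, and so
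\begin{equation}
 p_n\le2\gamma^{k_n}x_n,\qquad \E\gamma^{k_n}\le\frac{\lambda\gamma}{1-(1-\lambda)\gamma}=2.
 \label{eq:ratio}
\end{equation}
The reset coin is independent of $(x_n,p_n,p_{n+1})$. Hence $\E[x_{n+1}-p_{n+1}]=(1-\lambda)\E[x_n-p_n]$, and induction gives $\E x_n=\E p_n$.

\paragraph{Step 2. The actual loss.}
Condition on all reset coins, on the history at the start of an epoch, and on which of its trials first succeeds. Within the epoch $x_n$ is fixed, and offers are scheduled independently of the execution. By Lemma~\ref{lem:equilibrium}, each live task uses a card with conditional law $x_n$. The table is fixed, so Step~1 gives
\begin{equation}
 \frac1b\,\E\sum_{t\in\mathcal T_n}\ell_t(I_t)\le\E\langle x_n,\bar\ell_n\rangle+\Pb(\Lambda_n=0)=\E\langle p_n,\bar\ell_n\rangle+\Pb(\Lambda_n=0).
 \label{eq:actual}
\end{equation}
Given its starting history, an epoch has one draining window and at most $b$ trials in expectation. Therefore
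\begin{equation}
 \sum_{n=0}^{N-1}\Pb(\Lambda_n=0)\le2b(1+\lambda N).
 \label{eq:dead}
\end{equation}

\paragraph{Step 3. Observation moments.}
A live window $n-1$ has a first decision time, which is $\mathcal F_{n-1}$-measurable. An offer is scheduled there with probability $1/(2b)$. Thus
\begin{equation}
 \E[\lh_n\mid\mathcal F_{n-1}]=(1-\lambda)\Lambda_{n-1}\bar\ell_n,\qquad
 \E[\lh_n^2\mid\mathcal F_{n-1}]\le4b/x_{n-1}.
 \label{eq:moments}
\end{equation}
Use~\eqref{eq:stable} to replace $p_n$ by $p_{n-1}$, apply~\eqref{eq:moments}, and replace it back. Since $\gamma^{-2}(1-\lambda)\ge1-2\lambda$,
\begin{equation}
 \E\langle p_n,\lh_n\rangle\ge\E\langle p_n,\bar\ell_n\rangle-2\lambda-\Pb(\Lambda_{n-1}=0).
 \label{eq:first}
\end{equation}
Similarly,~\eqref{eq:ratio} and $\sum_i\sqrt{p_{n-1}(i)}\le\sqrt K$ give
\begin{equation}
 \E\langle p_n^{3/2},\lh_n^2\rangle\le8b\gamma^{3/2}\sqrt K\,\E\gamma^{k_{n-1}}\le32b\sqrt K.
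 \label{eq:second}
\end{equation}
Both final bounds are trivial for $n=0$.

\paragraph{Step 4. The backlog.}
For analysis, continue the reference update with $\lh_n=0$ for $n\ge N$ until the backlog is empty. Put
\[
 S_n=B_n+\lh_n=g_n+B_{n+1},\qquad \Gamma=\sum_n\langle p_n^{3/2},g_nS_n\rangle.
\]
For fixed $N$ these variables are bounded, by Step~1. Summation by parts and Lemma~\ref{lem:update} give
\begin{equation}
 \sum_n\langle p_n,\lh_n\rangle
 =\sum_n\langle p_{n+1},g_n\rangle+\sum_n\langle p_n-p_{n+1},S_n\rangle
 \le\sum_n\lh_n(v)+\frac{2\sqrt K}\eta+2\eta\Gamma.
 \label{eq:parts}
\end{equation}
If $B_{n+1}(i)>0$, then $g_n(i)=4$. Since $z_n\le4\eta$, it follows that $p_{n+1}(i)\le p_n(i)$. This observation, together with $g_nS_n\le S_n^2-B_{n+1}^2$, implies
\[
 \sum_n\langle p_n^{3/2},B_n\rangle\le\frac\Gamma4,\qquad
 \Gamma\le\sum_n\langle p_n^{3/2},S_n^2-B_n^2\rangle
 =\sum_n\langle p_n^{3/2},\lh_n^2+2B_n\lh_n\rangle.
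\]
On $E_n$, window $n-1$ has an offer, so $\lh_{n-1}=0$ and $B_n\le B_{n-1}$. The same observation then gives $p_n^{3/2}B_n\le p_{n-1}^{3/2}B_{n-1}$ on $E_n$. By~\eqref{eq:moments},
\[
 \E\langle p_n^{3/2},B_n\lh_n\rangle\le\E\langle p_{n-1}^{3/2},B_{n-1}\rangle.
\]
With~\eqref{eq:second}, we obtain $\E\Gamma\le32b\sqrt KN+\E\Gamma/2$. Hence $\E\Gamma\le64b\sqrt KN$.

\paragraph{Step 5. Composition.}
Combine~\eqref{eq:actual}, \eqref{eq:dead}, \eqref{eq:first} and~\eqref{eq:parts}, and use $\E\lh_n(v)\le\bar\ell_n(v)$. This gives
\[
 \frac{R_T}b\le\frac{2\sqrt K}\eta+128\eta b\sqrt KN+2\lambda N+4b(1+\lambda N)+1
 \le71\sqrt{bKN}+5b.
\]
Finally, $bN\le2T$ and $b\le\sqrt T$ give $R_T\le110\,b\sqrt{KT}$.\qed

\section{Renewal handovers}
\label{app:handover}
\subsection{Proof of Lemma~\ref{lem:handover}}
The identity $\pi_i(k+1)+\pi_i(0)\Pb(D_i=k+1)=\pi_i(k)$ is the usual stationarity of a renewal process. If card $i$ is restarted repeatedly and its wait has law $\pi_i$ at one time, the wait has that law at every later fixed time. Conditioning on the bookmarks proves the claim about holding.

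For a handover, condition on all stored bookmarks, including $U(j)$. The wait $V=\tau-s-U(j)$ at time $s+U(j)$ has conditional law $\pi_i$. Thus $V$, $U(j)$ and the other bookmarks are independent, and $\tau-s=V+U(j)\le2b-2$ has law $\pi_i*\pi_j$.

Now condition instead on $V$ and the other bookmarks. The runs of $j$ begin at $(s+V)+U(j)$, where $U(j)$ still has law $\pi_j$. They form a stationary renewal process from time $s+V$. Their wait at $s+2b$ has conditional law $\pi_j$, which restores the product law.\qed

\subsection{The upper bound in Theorem~\ref{thm:iid}}
\paragraph{Step 1. Initialization.}
For each card $i$ in turn, execute a run, observe its length $D$, and draw $V$ uniformly from $\{0,\ldots,b-1\}$. Repeat until $V<D$, then store $U(i)=V$. This value has law $\pi_i$. Pad the accepted run with skips to length $b$, so that elapsed time is independent of $U(i)$. A trial succeeds with probability $\E D_i/b$, so Wald's identity bounds the expected time per card by $2b$.

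At the resulting time $t_0$, the vector $U$ has law $\Pi$ independently of $t_0$. Draw $J_0\sim p_0$, skip $U(J_0)$ tasks, and start holding $J_0$. At $t_1=t_0+b$ the state again has law $\Pi$, given $t_0$ and $J_0$. The expected regret before $t_1$ is at most $(2K+1)b$. Condition on $t_0$ from now on.

\paragraph{Step 2. The schedule.}
From $t_1$, form blocks $n=1,\ldots,N=\lceil T/(4b)\rceil$, each with two halves of $2b$ tasks. Let $a_n(i)$ and $a'_n(i)$ be the average losses in the two halves. Draw independent fair bits $\zeta_n$. In block $n$, hand over from $J_{n-1}$ to a fresh draw $J_n\sim p_n$. Do so at the start of the first half if $\zeta_n=1$, and of the second half otherwise. If $J_n=J_{n-1}$, simply hold.

With $a_0'=a_{N+1}=0$, define
\[
 y_n=\tfrac12\bigl(\zeta_na'_n+(1-\zeta_{n+1})a_{n+1}\bigr)\in[0,1]^K,\qquad 0\le n\le N.
\]
Every half that contributes to $y_n$ is executed entirely by $J_n$, before $J_{n+1}$ is needed. Apply~\eqref{eq:update} with $g_n(i)=\one\{J_n=i\}y_n(i)/p_n(i)$ and $\eta=(N+1)^{-1/2}$.

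Given all the bits, this is an ordinary bandit process on the fixed table $(y_n)$. Its estimates are unbiased and satisfy $\E\langle p_n^{3/2},g_n^2\rangle\le\sqrt K$ and $\langle p_n^{3/2},g_n\rangle\le1$. Lemma~\ref{lem:update} gives
\begin{equation}
 \E\sum_{n=0}^N\bigl(\langle p_n,y_n\rangle-y_n(v)\bigr)\le4\sqrt{K(N+1)},\qquad \TV(p_n,p_{n-1})\le2\eta.
 \label{eq:base}
\end{equation}

\paragraph{Step 3. Cancellation.}
The process $(\zeta_n,p_n,J_n)_n$ depends only on the table and private coins. It is independent of the initial state and later run lengths. We may therefore condition on the whole process and apply Lemma~\ref{lem:handover} inductively.

Let $G_n(i,j)\in[0,2]$ be the resulting conditional expected loss of block $n$, divided by $2b$, when $J_{n-1}=i$ and $J_n=j$. It depends otherwise only on $\zeta_n$. The switch time has the same law in both directions, so
\[
 G_n(i,j)+G_n(j,i)=(a_n+a'_n)(i)+(a_n+a'_n)(j).
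\]
Replacing $J_n$ by a second independent draw from $p_{n-1}$ changes the expectation by at most $4\eta$. The displayed symmetry then gives
\[
 \E G_n(J_{n-1},J_n)\le\E\langle p_{n-1},a_n+a'_n\rangle+4\eta.
\]
The vector $p_{n-1}$ uses only $y_0,\ldots,y_{n-2}$ and is independent of $\zeta_n$. A second use of the total variation bound yields
\[
 \E G_n(J_{n-1},J_n)\le2\,\E\bigl[(1-\zeta_n)\langle p_{n-1},a_n\rangle+\zeta_n\langle p_n,a'_n\rangle\bigr]+8\eta.
\]
The right sides sum to $4\sum_n\E\langle p_n,y_n\rangle+8\eta N$. In the same units, comparator $v$ has loss $4\sum_n\E y_n(v)$. By~\eqref{eq:base},
\[
 R_T\le48b\sqrt{K(N+1)}+(2K+1)b.
\]
Since $T\ge bK\ge2b$, we have $N+1\le5T/(4b)$ and $bK\le\sqrt{bKT}$. The bound follows.\qed

\section{The lower-bound construction}
\label{app:lower}
\subsection{Accounting along visits}
Equation~\eqref{eq:chain} is chosen so that, given $W$ and the past,
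\[
 \E\bigl[\ell_t(i)+\psi(w_{t+1}(i))-\psi(w_t(i))\bigm|W,\text{past}\bigr]=\mu_t(i).
\]
The identity $I_t$ is determined before the outcomes at $t$. We may therefore apply this equation with $i=I_t$ on each task that is not skipped, and sum. The potential telescopes within each visit. A visit ending before $T$ ends with a completed run, so its final context has a suffix in $\code$ and potential zero. A visit ending at $T$ has final potential at most $\kappa$. Likewise, the expected loss of comparator $v$ is at most $\E\sum_t\mu_t(v)+\kappa$.

Put $\mu_t(0)=1$, and let $M_u$ count visits whose initial context is $u$. The regret bound $R$ holds on every table. For each hypothesis $j$ and card $v$, it follows that
\begin{equation}
 R+2\kappa\ge\E_j\sum_{t<T}\bigl(\mu_t(I_t)-\mu_t(v)\bigr)+\kappa\,\E_jM_u.
 \label{eq:account}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:charge}}
Call a visit to $i$ starting at $s\ge b$ \emph{blind} if $i$ executed none of the preceding $b$ tasks. Whether such a visit starts at $s$ is determined by the learner's coins, the outcomes of other cards, and the outcomes of $i$ before $s-b$. Given these and $W$, the next $b$ outcomes of $i$ spell $u$ with probability at least $6^{-b}$. Let $M_{\rm bl}$ count blind visits and $F$ count skips. Under $\Pb_0$ all cards have equal $\mu_t\le2/3$, so~\eqref{eq:account} gives
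\begin{equation}
 R+2\kappa\ge\tfrac13\E_0F+\kappa6^{-b}\,\E_0M_{\rm bl}.
 \label{eq:blind}
\end{equation}

At least $M-b$ visits start before $T-b$. Given the past, the first run of each spells a fixed longest word of $\code$ with probability at least $6^{-b}$. That visit then contains at least $b$ tasks. Unless it ends at $T$, it is immediately followed by a skip or a blind visit. Consequently
\[
 6^{-b}(\E_0M-b)\le1+\E_0F+\E_0M_{\rm bl}.
\]
Combining this with~\eqref{eq:blind} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:information}}
Fix $j\ge1$ and let $M_j$ count visits to $j$. We compare $\Pb_0$ and $\Pb_j$ on an enlarged transcript. It begins with the learner's coins, and for each $t$ records the following in order:
\begin{enumerate}[nosep]
\item the identity $I_t$;
\item the context $w_t(I_t)$, if $\kappa>0$ and a visit starts at $t$;
\item the value $Z_t$, equal to $W_t$ under $\Pb_0$ and to $W_t-\epsilon\one\{I_t=j\}$ under $\Pb_j$;
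\item the loss $\ell_t(I_t)$.
\end{enumerate}
Apply the chain rule for relative entropy. The first entry is determined by earlier entries. The fourth has the same conditional law under both hypotheses, because the transcript determines $\mu_t(I_t)$ and, when $\kappa>0$, the current context. Only the other two contribute.

\paragraph{Step 1. Gaussian entries.}
Under both hypotheses, $Z_t$ is conditionally Gaussian with variance $\sigma^2$. At a root, the means differ only if $I_t=j$. Elsewhere they differ only if exactly one of $I_t,I_{\rho(t)}$ equals $j$. Each difference contributes $\epsilon^2/(2\sigma^2)=576(h+1)\epsilon^2$.

In the second case, $(\rho(t),t]$ contains one of the at most $2M_j$ times at which a visit to $j$ begins or ends. These intervals have $h$ possible lengths, and intervals of equal length are disjoint. The total contribution is therefore at most
\begin{equation}
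 576(h+1)\epsilon^2\,\E_0\bigl[2hM_j+\#\{\text{roots }t:I_t=j\}\bigr].
 \label{eq:gauss}
\end{equation}

\paragraph{Step 2. Context entries.}
Suppose $\kappa>0$ and a visit to $i$ starts at $t$. Let $t'$ be the endpoint of its previous visit, or zero if there is none. The transcript determines $w_{t'}(i)$. Under either hypothesis it also determines $W_s$ for all $s<t$. The conditional law of $w_t(i)$ is thus obtained by running the chain~\eqref{eq:chain} from $w_{t'}(i)$ through steps $t',\ldots,t-1$. The two hypotheses give failure probabilities differing by at most $2\epsilon$ at each step. If $i\ne j$, they differ only at steps $s$ with $I_s=j$.

After any $b$ steps, each of the $2^b$ contexts has probability at least $6^{-b}$. Those steps therefore contract total variation by a factor $1-3^{-b}$. Suppose the two chains have identical kernels in their last $k$ steps. Replacing kernels one at a time bounds their final total variation by
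\[
 2\epsilon\sum_{a\ge k}(1-3^{-b})^{\lfloor a/b\rfloor}\le C_b\,\epsilon\,\vartheta^k,\qquad \vartheta=(1-3^{-b})^{1/b}<1.
\]
The two final laws have the same support, with every atom at least $6^{-b}$. This also holds when $t-t'<b$. Since $\KL\le\chi^2\le4\cdot6^b\,\TV^2$, the entry contributes at most $C_b\epsilon^2\vartheta^{2k}$.

For entries into $j$, take $k=0$. Entries into other cards contribute nothing before the first visit to $j$. Afterwards, take $k$ to be the time since the latest visit to $j$ ended. Entries assigned to the same visit have distinct values of $k$. Summing the geometric series bounds all context contributions by $C_b\epsilon^2\,\E_0M_j$.

\paragraph{Step 3. Testing.}
Sum over $j$, using $\sum_jM_j=M$ and the fact that there are $\lceil T/2^h\rceil$ roots. Steps~1 and~2 give
\[
 \frac1K\sum_{j=1}^K\KL(\Pb_0\Vert\Pb_j)\le C\epsilon^2H
\]
on transcripts. Here $C\ge1152$ is absolute if $\kappa=0$ and depends only on $b$ otherwise. Since $H$ does not depend on $\epsilon$, we may choose $\epsilon=(8CH)^{-1/2}\le1/12$.

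Let $N_j$ count tasks executed by $j$. Pinsker's and Jensen's inequalities give
\[
 \frac1K\sum_{j=1}^K\E_jN_j\le\frac TK+\frac T4\le\frac{3T}4.
\]
Each $W_t$ has variance at most $(h+1)\sigma^2$, so Chebyshev's inequality gives $\Pb_j(|W_t|>1/12)\le1/8$. Under $\Pb_j$, the difference $\mu_t(I_t)-\mu_t(j)$ is always nonnegative. It is at least $\epsilon$ when $I_t\ne j$ and $|W_t|\le1/12$. Apply~\eqref{eq:account} with $v=j$ and average over $j$ to obtain
\[
 R+2\kappa\ge\epsilon\Bigl(T-\frac{3T}4-\frac T8\Bigr)=\frac{T}{8\sqrt{8CH}}.
\]
This proves the lemma.\qed

\end{document}
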